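# A Moore Bound for Hierarchical Block Orthogonal Matching Pursuit With Non-Overlapping Prior Support Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Wu, Xu, Wang and Poor gave sufficient conditions for hierarchical block orthogonal matching pursuit, and observed that prior support information (PSI) can help it without overlapping the true support. We bound how far such guarantees can go, over all measurement matrices. The setting is noiseless with two modes. The algorithm must recover, with no wrong selection, every signal with at most $k_1\ge2$ active blocks out of $N_1$, each having exactly $k_2$ nonzero sub-blocks out of $N_2$, where $2\le k_2<N_2$. All parameters other than $N_1$ are fixed. Without PSI, the blocks of the matrix must be mutually orthogonal, so the number of measurements is linear in $N_1$. When non-overlapping PSI is added to the residual during block selection, with arbitrary weights, every matrix needs $\Omega(N_1^{h/(h+1)})$ rows, where $h=\lfloor k_1/2\rfloor$. Matrices built from hypergraphs of large girth, with weights computed from the residual, need only $O(N_1^{1-1/k_1}\log N_1)$ rows. The optimum is $N_1^{1/2+o(1)}$ for $k_1\in\{2,3\}$, and $N_1^{2/3+o(1)}$ for $k_1=4$ and $N_2\le6$. The main tool is a Moore bound for pairs of Gram matrices.

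**Index Terms.** Exact recovery conditions, hierarchical compressed sensing, hypergraph girth, measurement lower bounds, orthogonal matching pursuit, prior support information.

## I. Introduction

Recovery guarantees for greedy algorithms are usually sufficient conditions on the measurement matrix. When such a condition is restrictive, the cause may be the analysis or the algorithm. This paper separates the two for hierarchical greedy recovery.

*Compressed sensing:* A sparse vector $\mathbf x\in\mathbb C^N$ is to be found from
$$\mathbf y=\mathbf D\mathbf x,\qquad \mathbf D\in\mathbb C^{M\times N}.$$
Suppose that $\mathbf x$ has $K$ nonzero sub-blocks of length $d$. By the coherence conditions of Tropp [2] and of Eldar, Kuppinger and Bölcskei [3], block orthogonal matching pursuit (BOMP) recovers all such vectors from $O(dK^2\log N)$ suitably chosen measurements. The amplitudes play no role.

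*Hierarchical compressed sensing:* Now group the sub-blocks into $N_1$ blocks, of which at most $k_1$ are active. Hierarchical hard thresholding exploits this structure, and its number of measurements is logarithmic in $N_1$ [4]. Lu *et al.* [1] proposed hierarchical BOMP (HiBOMP), which selects a block and completes the support inside it before selecting the next one. Their exact recovery conditions (ERCs) are free of amplitudes when $k_1=1$ [1, Theorems 6 and 7]. Otherwise they involve the ratio of the amplitudes outside and inside the current block [1, Theorems 1–3]. The first question is therefore *whether any compressive matrix lets HiBOMP recover all signals when two or more blocks are active.*

*Non-overlapping prior information:* For ordinary matching pursuit, a prior support estimate improves the sharp coherence condition only if most of its indices are correct [5]. The algorithm HiBOMP-P of [1] can instead use indices of zero entries in active blocks. It adds a weighted combination of the corresponding columns to the residual when it selects a block. A main message of [1] is that this helps, although the PSI misses the support entirely [1, Remark 6]. The second question is *how many measurements such PSI can save, when the matrix and the weights are chosen as well as possible.*

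Our results concern the noiseless two-mode model of Section II, with $k_1\ge2$ and $2\le k_2<N_2$. Asymptotic statements fix $k_1,k_2,N_2$ and $d$.

1. Without PSI, exact recovery of all signals forces the blocks of $\mathbf D$ to be mutually orthogonal (**Theorem 1**). If $N_2\le2k_2$, no compression is possible.
2. With non-overlapping PSI, every matrix needs $\Omega(N_1^{h/(h+1)})$ rows, where $h=\lfloor k_1/2\rfloor$. This holds even if the weights are chosen with full knowledge of the signal (**Theorem 2**).
3. Weights computed from the residual do save a power of $N_1$ (**Theorem 3**). The exponents match for $k_1\in\{2,3\}$, and for $k_1=4$ with $N_2\le6$ (**Corollary 1**). A gap remains in the other cases.
4. When each block has orthonormal columns, the lower bound already holds for signals of dynamic range $O(\sqrt M)$ (**Theorem 4**).

We know of no earlier measurement lower bound for HiBOMP or HiBOMP-P. Rauhut [6] proved impossibility results for ordinary greedy methods with random Fourier matrices. Nguyen, Ding and Vidal [7] gave sufficient conditions for a different hierarchical pursuit. The failure that we exploit, in which strong undecoded components mask a weak one, is the near–far effect of multiuser detection [8].

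Our main tool, Lemma 5, extends the Moore bound for graphs (see [9]) to vectors. Cycles in the nonzero pattern of a single low-rank Gram matrix were studied by Pudlák [10] and by Balla, Letzter and Sudakov [11]. Here there are two Gram matrices. Each may contain large cliques, and only cycles that alternate between them are forbidden. Our construction places small vector systems on an incidence structure, as Steiner frames do [12]. Large girth was used for $\ell_1$ recovery in [13].

Section II fixes the model, and Section III states the main results. Section IV treats bounded dynamic range and the scope of the bounds. Section V proves the theorems, Section VI concludes, and the Appendix proves the lemmas.

## II. Preliminaries

### A. Notation

Write $[m]=\{1,\dots,m\}$ and let $\|\cdot\|$ be the Euclidean or spectral norm. Let $N=N_1N_2d$. The matrix $\mathbf D$ has unit-norm columns and consists of *blocks* $\mathbf D_a$, $a\in[N_1]$. Each block consists of sub-blocks $\mathbf D_{a,i}\in\mathbb C^{M\times d}$, $i\in[N_2]$, which we call *cells*. Signals are partitioned in the same way.

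Let $V_a$ and $V_{a,i}$ be the column spans of $\mathbf D_a$ and $\mathbf D_{a,i}$, and let $\mathbf P_a$ be the orthogonal projector onto $V_a$. For a set $\Lambda$ of cells, $\mathbf P_\Lambda^\perp$ projects onto the orthogonal complement of their span. We call $\mathbf D$ *block-orthonormal* if $\mathbf D_a^{\rm H}\mathbf D_a=\mathbf I$ for all $a$. This is the hierarchical block orthogonality of [1], and it does not constrain pairs of different blocks.

### B. Mathematical Formulation

Throughout,
$$2\le k_1\le N_1,\qquad 2\le k_2<N_2,\qquad d\ge1. \tag{1}$$
Let $\Sigma$ be the set of nonzero signals with at most $k_1$ active blocks, each containing exactly $k_2$ nonzero cells. A *non-overlapping PSI set* for $\mathbf x$ is a set $\Theta$ of zero cells of active blocks. This is the set denoted by $\mathbf\Theta^{*\Delta}$ in [1].

### C. Recovery Algorithm

We study the two-mode form of [1, Algorithm 1], with the selection rule applied in both modes as in the analysis there. The residual tolerance is zero. The other PSI sets of [1], which are projected out, are empty.

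Start with $\Lambda=\emptyset$, and always let $\mathbf r=\mathbf P^\perp_\Lambda\mathbf y$. Repeat the following at most $k_1$ times, stopping as soon as $\mathbf r=\mathbf0$.

* **Outer step.** Given a weight vector $\mathbf w$, visit the unvisited block $a$ that maximizes $\|(\mathbf P_\Lambda^\perp\mathbf D_a)^{\rm H}(\mathbf r+\mathbf D_\Theta\mathbf w)\|$.
* **Inner loop.** Repeat $k_2$ times: add to $\Lambda$ the unselected cell $(a,i)$ with the largest *score* $\|\mathbf D_{a,i}^{\rm H}\mathbf r\|$, and update $\mathbf r$.

Ties go to the smallest index. The output is the minimum-norm least-squares solution on $\Lambda$. HiBOMP is the case $\mathbf w=\mathbf 0$. In [1] the weights carry an iteration index and no rule for them is prescribed, so we allow a new $\mathbf w$ in each outer step.

**Definition 1.** A run is *exact* on $\mathbf x$ if it selects only nonzero cells of $\mathbf x$ and outputs $\mathbf x$. The matrix $\mathbf D$ is *exact without PSI* if HiBOMP is exact on every $\mathbf x\in\Sigma$. It is *PSI-exact* if, for every $\mathbf x\in\Sigma$, some non-overlapping PSI set and some weights give an exact run. The least numbers of rows of such matrices are $M_0$ and $M_{\rm P}$, respectively.

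A correct selection in every iteration is what the ERCs of [1] are designed to certify.

## III. Main Results

### A. Useful Foundations

The lemmas of this subsection are proved in the Appendix.

**Lemma 1.** If $\mathbf D$ is PSI-exact, then any $\min\{N_2,2k_2\}$ cells of one block together have full column rank. In particular, any three do.

The next lemma shows that an arbitrarily small interference can mislead the inner loop.

**Lemma 2.** Suppose that any three cells of block $a$ together have full column rank, and that $\mathbf P_a\mathbf y\notin V_{a,i}$. For every $\varepsilon>0$ there are a set $S\ni i$ of $k_2$ cells and a vector $\mathbf z$ with the following properties.

* $\|\mathbf z\|<\varepsilon$, and $\mathbf z$ vanishes outside $S$ and is nonzero on every cell of $S\setminus\{i\}$.
* For every $\mathbf y'$ close enough to $\mathbf y+\mathbf D_a\mathbf z$, the inner loop in block $a$, started from $\Lambda=\emptyset$ and $\mathbf r=\mathbf y'$, selects a cell outside $S$.

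For $a\ne b$, say that the cell $(b,j)$ *disturbs* the cell $(a,i)$ if $\mathbf P_aV_{b,j}\not\subseteq V_{a,i}$. The weights can only change the order in which blocks are visited, and no order escapes a cycle of disturbances.

**Lemma 3.** If $\mathbf D$ is PSI-exact, there is no nonempty family of at most $k_1$ cells, lying in distinct blocks, in which every cell is disturbed by another.

Families of two cells already restrict the matrix severely.

**Lemma 4.** Let $\mathbf D$ be PSI-exact.

1. If $a\neq b$ and $V_a\not\perp V_b$, then, after possibly exchanging $a$ and $b$, exactly one cell of block $a$ is not orthogonal to $V_b$.
2. In all but at most $M$ blocks, the cells are mutually orthogonal.

The last lemma finds short cycles in any system of low dimension.

**Lemma 5 (Moore bound for two Gram matrices).** Let $h\ge1$ be an integer, and let $\mathbf u_a,\mathbf v_a\in\mathbb C^M$, $a\in[m]$, be unit vectors. Put $\tau=(56h^25^hM)^{-1/2}$. If
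$$m\ge1960\,h^4M^{1+1/h},$$
then there are $t\in[h]$ and distinct indices $a_1,\dots,a_{2t}$ such that, with $a_{2t+1}=a_1$,
$$|\mathbf u_{a_s}^{\rm H}\mathbf u_{a_{s+1}}|\ge\tau\quad(s\text{ odd}),\qquad |\mathbf v_{a_s}^{\rm H}\mathbf v_{a_{s+1}}|\ge\tau\quad(s\text{ even}). \tag{2}$$

*Remark 1.* If all the vectors are standard basis vectors, the pairs $(\mathbf u_a,\mathbf v_a)$ are the edges of a bipartite multigraph with $M$ vertices on each side. Lemma 5 then gives, up to its constant, the classical bound on the number of edges of a graph with no cycle of length at most $2h$.

### B. Bounds on the Number of Measurements

Let $M_1$ be the least number of rows of a single block for which the inner loop is exact on all vectors with exactly $k_2$ nonzero cells.

**Theorem 1.** Assume (1). A matrix is exact without PSI if and only if the spaces $V_1,\dots,V_{N_1}$ are mutually orthogonal and, in each block, the inner loop is exact on all vectors with exactly $k_2$ nonzero cells. Consequently,
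$$M_0=N_1M_1\ge N_1d\min\{N_2,2k_2\}.$$
Mutual orthogonality remains necessary if PSI is allowed but $\Theta$ and the weights depend only on the support of the signal.

*Remark 2.* Thus no positive threshold on the coherence between blocks can give an amplitude-free ERC for HiBOMP under (1). The simulations in [1] use $(N_2,k_2)=(8,6)$ and $(4,2)$. For these values and any $k_1\ge2$, Theorem 1 gives $M_0=N$.

**Theorem 2.** Assume (1). For every integer $h$ with $1\le h\le k_1/2$,
$$M_{\rm P}\ge\Big(\frac{N_1}{2000\,h^4}\Big)^{h/(h+1)} .$$

The construction uses hypergraphs. A *Berge cycle* of length $t\ge2$ consists of distinct edges $E_1,\dots,E_t$ and distinct vertices $\omega_1,\dots,\omega_t$ with $\omega_s\in E_s\cap E_{s+1}$, where $E_{t+1}=E_1$.

**Theorem 3.** Assume (1). Suppose that some $N_2$-uniform hypergraph on $L$ vertices has $N_1$ edges and no Berge cycle of length at most $k_1$. Then there is a block-orthonormal PSI-exact matrix with
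$$M=Ld\,\lceil256k_1^2\ln N_1\rceil$$
rows. Any non-overlapping PSI set that meets every active block can be used. The weights are computed from $\mathbf D$, $\Theta$ and the current state of the algorithm.

**Corollary 1.** Fix $k_1,k_2,N_2,d$ as in (1), and let $N_1\to\infty$. Then
$$\Omega\big(N_1^{1-1/(\lfloor k_1/2\rfloor+1)}\big)\le M_{\rm P}\le O\big(N_1^{1-1/k_1}\log N_1\big).$$
Moreover, $M_{\rm P}=N_1^{1/2+o(1)}$ if $k_1\in\{2,3\}$, and $M_{\rm P}=N_1^{2/3+o(1)}$ if $k_1=4$ and $N_2\le6$.

*Remark 3.* Non-overlapping PSI therefore saves a power of $N_1$ in the worst case, which supports the message of [1]. The saving fades as more blocks become active. If $k_1\ge2\lceil\log_2N_1\rceil$, Theorem 2 gives $M_{\rm P}=\Omega(N_1/\log^4N_1)$ with an absolute constant. For fixed parameters, both $M_0$ and $M_{\rm P}$ are exponentially larger than the $O(\log N_1)$ measurements that suffice for BOMP on the same signals.

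## IV. Further Discussions

### A. Signals of Bounded Dynamic Range

Lemma 2 uses arbitrarily small coefficients. For block-orthonormal matrices they are not needed. For $R\ge1$, let $\Sigma_R$ consist of the signals in $\Sigma$ whose nonzero cells have norms within a factor $R$ of each other.

**Theorem 4.** Assume (1), and let $h=\lfloor k_1/2\rfloor$.

1. Let $\mathbf D$ be block-orthonormal. If every $\mathbf x\in\Sigma_R$ has an exact run for some non-overlapping PSI set and weights, then $M\ge c\min\{R^2,N_1^{h/(h+1)}\}$, where $c>0$ depends only on $k_1$ and $k_2$.
2. There is a block-orthonormal matrix with $N_2d\lceil256k_1^2N_2R^2\ln N_1\rceil$ rows for which HiBOMP, without PSI, is exact on $\Sigma_R$.

Hence, for block-orthonormal matrices and fixed $k_1,k_2,N_2,d$, non-overlapping PSI saves at most a logarithmic factor as long as $R^2\le N_1^{h/(h+1)}$.

### B. Scope of the Lower Bounds

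The lower bounds also apply to a hierarchy with more modes whose last two modes satisfy (1). It suffices to restrict the signals to one block of the preceding mode.

The bounds concern the algorithm, which must complete a block while other active blocks remain in the residual. They are not information-theoretic. They also do not cover PSI that is projected out during the inner loop.

## V. Proofs of Theorems

### A. Proof of Theorem 1

Suppose that $\mathbf D$ is exact without PSI and that $V_a\not\perp V_b$ for some $a\ne b$. By Lemma 4, we may assume that some cell $(a,l)$ is orthogonal to $V_b$. Choose $\mathbf0\ne\mathbf u\in V_{a,l}$. Choose $\mathbf v=\mathbf D_b\mathbf x_b$ such that $\mathbf x_b$ has exactly $k_2$ nonzero cells and $\mathbf P_a\mathbf v\ne\mathbf0$. Put $\mathbf y=\mathbf u+\eta\mathbf v$.

Since $\mathbf D_b^{\rm H}\mathbf u=\mathbf0\ne\mathbf D_a^{\rm H}\mathbf u$, for small $\eta>0$ we have
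$$\|\mathbf D_b^{\rm H}\mathbf y\|<\|\mathbf D_a^{\rm H}\mathbf y\|. \tag{3}$$
The nonzero vector $\mathbf P_a\mathbf v$ is orthogonal to $V_{a,l}$, so $\mathbf P_a\mathbf y\notin V_{a,l}$. By Lemma 1 we can apply Lemma 2, with a perturbation small enough to preserve (3) and to keep the cell $(a,l)$ nonzero. This gives a signal in $\Sigma$ with active blocks $a$ and $b$.

By (3), block $b$ is not visited first. If $a$ is first, its inner loop selects a wrong cell. Every other block is inactive. So the run is not exact, a contradiction. If the PSI and the weights depend only on the support, multiply this signal by a large constant. Block $a$ then still beats block $b$, and the selections of the inner loop are unchanged.

Now let the spaces $V_a$ be mutually orthogonal. Inactive blocks have outer score zero, and the scores within block $a$ depend only on $\mathbf D_a\mathbf x_a$ and the cells selected there. Least squares also separates over the blocks. Hence $\mathbf D$ is exact without PSI precisely when each inner loop is exact on its own block. This gives $M_0=N_1M_1$, and Lemma 1 gives $M_1\ge d\min\{N_2,2k_2\}$. ∎

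### B. Proof of Theorem 2

Let $\mathbf D$ be PSI-exact, and suppose that $N_1\ge2000h^4M^{1+1/h}$. By Lemma 4, at least $N_1-M\ge1960h^4M^{1+1/h}$ blocks have mutually orthogonal cells. In each of them, let $\mathbf u_a$ be a column of $\mathbf D_{a,1}$ and $\mathbf v_a$ a column of $\mathbf D_{a,2}$. Lemma 5 gives distinct blocks $a_1,\dots,a_{2t}$ satisfying (2), with $2t\le k_1$.

Put $i_s=1$ for odd $s$ and $i_s=2$ for even $s$. By (2), the cell $(a_s,i_s)$ is not orthogonal to $(a_{s+1},i_s)$. The latter cell is orthogonal to $(a_{s+1},i_{s+1})$. Therefore $(a_s,i_s)$ disturbs $(a_{s+1},i_{s+1})$ for every $s$, contrary to Lemma 3. Hence $N_1<2000h^4M^{1+1/h}$. ∎

### C. Proof of Theorem 3

*The matrix.* Let $\mu=1/(8k_1)$ and $m_0=\lceil4\mu^{-2}\ln N_1\rceil$. There are unit vectors $\mathbf f_1,\dots,\mathbf f_{N_1}\in\mathbb R^{m_0}$ with $|\mathbf f_a^{\rm T}\mathbf f_b|\le\mu$ for $a\ne b$. Indeed, by Hoeffding's inequality, a pair of normalized random sign vectors violates this with probability at most $2N_1^{-2}$.

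List the vertices of edge $a$ as $\pi(a,1),\dots,\pi(a,N_2)$. With $\mathbf e_1,\dots,\mathbf e_L$ the standard basis of $\mathbb R^L$, set
$$\mathbf D_{a,i}=\mathbf e_{\pi(a,i)}\otimes\mathbf f_a\otimes\mathbf I_d. \tag{4}$$
We say that the cell $(a,i)$ lies at the vertex $\pi(a,i)$. Cells at different vertices are orthogonal, so $\mathbf D$ is block-orthonormal.

*The scores.* Suppose inductively that, before an outer step, all visited blocks are active and $\Lambda$ is the set of their nonzero cells. Let $U\neq\emptyset$ be the set of unvisited active blocks. It is known from $\Theta$.

At a vertex $\omega$, the projector $\mathbf P_\Lambda^\perp$ acts as $\mathbf Q_\omega\otimes\mathbf I_d$. Here $\mathbf Q_\omega$ projects away from fewer than $k_1$ of the vectors $\mathbf f_c$, all belonging to visited blocks. The Gram matrix of those vectors has least eigenvalue at least $1-k_1\mu$. Hence, for unvisited $a$ and $b$,
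$$|\mathbf f_a^{\rm T}\mathbf Q_\omega\mathbf f_b-\delta_{ab}|\le\mu+\frac{k_1\mu^2}{1-k_1\mu}\le2\mu. \tag{5}$$
Let $\xi_\omega$ be the largest norm $\|\mathbf x_{b,j}\|$ among the cells at $\omega$ with $b\in U$, or zero if there are none. Since $\mathbf r=\mathbf P_\Lambda^\perp\sum_{b\in U}\mathbf D_b\mathbf x_b$, every cell $(a,i)$ at $\omega$ with $a$ unvisited satisfies
$$\|\mathbf D_{a,i}^{\rm H}\mathbf r-\mathbf x_{a,i}\|\le2k_1\mu\,\xi_\omega. \tag{6}$$

*A safe block.* At each vertex covered by $U$, declare as *winner* one cell of largest score among the cells of blocks in $U$ that lie there. The right side of (6) is $\xi_\omega/4$. If $\xi_\omega>0$, the winner has score at least $3\xi_\omega/4$ and is therefore a nonzero cell. If $\xi_\omega=0$, the winner is a zero cell with score zero.

Some block of $U$ wins at all its vertices. Otherwise, draw an arrow from each block of $U$ to a block that wins at a vertex where the first one loses. The arrows contain a directed cycle of length between $2$ and $k_1$. The vertices attached to its arrows are distinct, because each vertex has one winner. This is a forbidden Berge cycle.

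Let $a$ win at all its vertices. Its cells of positive score are exactly its nonzero cells. Selecting a cell changes the residual only at the vertex of that cell. The inner loop in block $a$ therefore selects exactly the support of $\mathbf x_a$.

*The weights.* Put a weight vector of norm $3\|\mathbf r\|$ on one cell of $\Theta$ in block $a$, and zero elsewhere. By (5), the added term contributes a vector of norm at least $3(1-2\mu)\|\mathbf r\|$ to the outer correlation of block $a$. It contributes at most $6\mu\|\mathbf r\|$ for any other unvisited block. The residual contributes at most $\|\mathbf r\|$ for each block. Since $3(1-4\mu)>2$, the outer step visits $a$.

By induction, the algorithm selects exactly the support. At most $k_1$ selected cells lie at any vertex, so the selected columns are linearly independent and the output is $\mathbf x$. ∎

### D. Proof of Corollary 1

The lower bound is Theorem 2. For the general upper bound we use the standard deletion argument. Let $L=\lceil4N_2^2N_1^{1-1/k_1}\rceil$, and draw $2N_1$ independent uniform $N_2$-subsets of $[L]$. The expected number of Berge cycles of length at most $k_1$ is at most
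$$\sum_{t=2}^{k_1}(2N_1)^tL^t\Big(\frac{N_2}{L}\Big)^{2t}\le\sum_{t=2}^{k_1}2^{-t}N_1^{t/k_1}\le N_1 .$$
For some outcome, deleting one edge from each such cycle leaves at least $N_1$ edges. Theorem 3 now applies.

For the sharper bounds we use the following known $r$-uniform hypergraphs on $L$ vertices.

* For every fixed $r\ge3$, there are hypergraphs with $L^{2-o(1)}$ edges and no Berge cycle of length at most $3$ [14], [15].
* For $r=3$ [16] and for $r\in\{4,5,6\}$ [17, Theorem 1.1], there are hypergraphs with $L^{3/2-o(1)}$ edges and no Berge cycle of length at most $4$.

With $r=N_2$, these allow $L=N_1^{1/2+o(1)}$ and $L=N_1^{2/3+o(1)}$ in Theorem 3. The exponents match Theorem 2 with $h=1$ and $h=2$. ∎

### E. Proof of Theorem 4

*Part 1.* We may assume that $N_1\ge1960h^4M^{1+1/h}$, since otherwise the bound holds. As in Section V-B, Lemma 5 gives distinct blocks $a_1,\dots,a_\ell$ with $\ell\le k_1$, and indices $i_s\in\{1,2\}$. It also gives columns $\mathbf g_s$ of the cell $(a_s,i_s)$ and $\mathbf g'_s$ of the cell $(a_s,3-i_s)$ such that $|(\mathbf g'_{s})^{\rm H}\mathbf g_{s-1}|\ge\tau$, with indices modulo $\ell$.

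Put $\gamma=k_1k_2+4^{k_1}$ and $\rho=4k_1\gamma/\tau$. Draw $c_1,\dots,c_\ell$ independently and uniformly from $[\rho,2\rho]$, and let $\mathbf y=\sum_sc_s\mathbf g_s$. Conditioning on all coefficients but $c_{s-1}$ shows that
$$\Pr\big(|(\mathbf g_s')^{\rm H}\mathbf y|<\gamma\big)\le\frac{2\gamma}{\tau\rho}=\frac1{2k_1}.$$
We can thus fix the coefficients so that every cell $(a_s,3-i_s)$ has score at least $\gamma$. All scores in this part are taken with $\Lambda=\emptyset$.

In each block $a_s$, put unit-norm coefficients on the $k_2-2$ cells $4,\dots,k_2+1$. We then add one more cell to each block, in the order $s=1,\dots,\ell$, with a coefficient of norm $\alpha_s=4^{\ell-s}$. All these additions together change any score by less than $k_1k_2+4^{k_1}/3$.

At step $s$, the cell $(a_s,3-i_s)$ therefore still has score at least $2\alpha_s$. Of the two cells $3-i_s$ and $3$ of block $a_s$, let $j$ have the larger score $\sigma\ge2\alpha_s$, and let $p$ be the other. Give $p$ a coefficient of norm $\alpha_s$ pointing opposite to its current correlation $\mathbf D_{a_s,p}^{\rm H}\mathbf y$. Any direction will do if that correlation is zero.

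By orthonormality, the score of $j$ remains $\sigma$, and that of $p$ becomes at most $\sigma-\alpha_s$. Later steps change each score by less than $\alpha_s/3$. So in the final signal, every active block has a zero cell whose score strictly exceeds that of one of its nonzero cells.

Selections within an orthonormal block do not change the scores of its other cells. Hence the first visited block produces a wrong selection, whichever block it is. The nonzero cells have norms in $[1,2\rho]$, so
$$R<2\rho=8k_1\gamma\,(56h^25^hM)^{1/2}.$$

*Part 2.* Use (4) with $L=N_2$, $\pi(a,i)=i$ and $\mu=1/(8k_1R\sqrt{N_2})$. Scale the signal so that its nonzero cells have norms in $[1,R]$. The proof of (6) did not use the girth, and its right side is now at most $1/(4\sqrt{N_2})$.

Among unvisited blocks, inactive blocks and zero cells thus have scores at most $1/4$. Active blocks and nonzero cells have scores at least $3/4$. The induction of Section V-C now applies with $\mathbf w=\mathbf0$. ∎

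## VI. Conclusions

Under (1), HiBOMP is exact on all signals only if the blocks of the matrix are mutually orthogonal. For fixed $k_1,k_2,N_2,d$, non-overlapping PSI with adaptive weights lowers the number of measurements from order $N_1$ to $N_1^{1-\Theta(1/k_1)}$, and no matrix or choice of weights does better.

We determined the exact exponent for $k_1\in\{2,3\}$, and for $k_1=4$ with $N_2\le6$. It remains open in the other cases. By Theorem 3, the exponent in Theorem 2 is exact whenever there are $N_2$-uniform hypergraphs on $L$ vertices with $L^{1+1/\lfloor k_1/2\rfloor-o(1)}$ edges and no Berge cycle of length at most $k_1$.

## Appendix

### A. Proof of Lemma 1

An exact run on a signal supported in block $a$ visits only that block, and its output is then determined by $\mathbf y$. So $\mathbf D_a$ is injective on the vectors with exactly $k_2$ nonzero cells.

Let $\mathbf z\ne\mathbf0$ be supported on a set $T$ of at most $2k_2$ cells, and nonzero on each of them. Choose sets $S,S'$ of size $k_2$ with $S=S'\supseteq T$ if $|T|\le k_2$, and with $S\cup S'=T$ otherwise. Let $\mathbf x_i=\mathbf z_i$ on $S\setminus S'$, let $\mathbf x_i\notin\{\mathbf0,\mathbf z_i\}$ on $S\cap S'$, and let $\mathbf x_i=\mathbf0$ elsewhere. Then $\mathbf x$ and $\mathbf x-\mathbf z$ are distinct and have supports $S$ and $S'$. Hence $\mathbf D_a\mathbf z\ne\mathbf0$. ∎

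### B. Proof of Lemma 2

Write $\mathbf C_j=\mathbf D_{a,j}$, and let $\mathbf Q$ project onto $V_{a,i}^\perp$. We perturb $\mathbf y$ finitely many times. Each perturbation is taken small enough to preserve the strict inequalities obtained earlier and to keep $\|\mathbf z\|<\varepsilon$.

*Step 1: removing ties with cell $i$.* For $j\ne i$, restrict the quadratic form $\|\mathbf C_i^{\rm H}\mathbf v\|^2-\|\mathbf C_j^{\rm H}\mathbf v\|^2$ to $V_{a,i}$. The columns have unit norm, so its trace is
$$d-\|(\mathbf I-\mathbf Q)\mathbf C_j\|_F^2=\|\mathbf Q\mathbf C_j\|_F^2>0.$$
The difference of the squared scores of $i$ and $j$ is therefore a nonzero real polynomial on $\mathbf y+V_{a,i}$. After adding a small generic vector of $V_{a,i}$ to $\mathbf y$, no other cell ties with $i$. The hypothesis $\mathbf P_a\mathbf y\notin V_{a,i}$ still holds.

If $i$ does not have the largest score, put $\mathbf E_j=\mathbf C_j$ for all $j$. The numbers $\|\mathbf E_j^{\rm H}\mathbf y\|$ are then the scores in the first selection.

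If $i$ has the largest score, it is selected first for all nearby inputs. In this case put $\mathbf E_j=\mathbf Q\mathbf C_j$, so that $\mathbf E_i=\mathbf0$ and the numbers $\|\mathbf E_j^{\rm H}\mathbf y\|$ are the scores in the second selection. They are not all zero, since otherwise $\mathbf P_a\mathbf y=(\mathbf I-\mathbf Q)\mathbf y\in V_{a,i}$.

In both cases, the set $S=\{i\}$ satisfies
$$\max_{j\in S}\|\mathbf E_j^{\rm H}\mathbf y\|<\max_{j\notin S}\|\mathbf E_j^{\rm H}\mathbf y\|. \tag{7}$$

*Step 2: enlarging $S$.* Suppose that (7) holds and $|S|<k_2$. Let $q\notin S$ attain the right side of (7). Since $N_2>k_2$, there is another cell $p\notin S$. If $\|\mathbf E_p^{\rm H}\mathbf y\|<\|\mathbf E_q^{\rm H}\mathbf y\|$, put any small nonzero coefficient on $p$. Then (7) holds for $S\cup\{p\}$.

Otherwise the two scores are equal and positive. By the rank hypothesis, the ranges of $\mathbf E_p$ and $\mathbf E_q$ meet only in $\mathbf0$. Hence
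$$\mathbf g=\mathbf E_p\mathbf E_p^{\rm H}\mathbf y-\mathbf E_q\mathbf E_q^{\rm H}\mathbf y\ne\mathbf0.$$
This vector lies in the sum of the two ranges. After possibly exchanging $p$ and $q$, we therefore have $\mathbf E_p^{\rm H}\mathbf g\ne\mathbf0$.

Replace $\mathbf y$ by $\mathbf y+\mathbf C_p\boldsymbol\zeta$. Since $\mathbf E_j^{\rm H}\mathbf C_p=\mathbf E_j^{\rm H}\mathbf E_p$, the squared score of $p$ minus that of $q$ becomes
$$2\operatorname{Re}(\mathbf g^{\rm H}\mathbf E_p\boldsymbol\zeta)+O(\|\boldsymbol\zeta\|^2).$$
This is negative when $\boldsymbol\zeta$ is a small negative multiple of $\mathbf E_p^{\rm H}\mathbf g$. Again (7) holds for $S\cup\{p\}$.

Continue until $|S|=k_2$. Inequality (7) is strict, so it holds near the final $\mathbf y$. It forces the first or the second selection to lie outside $S$. ∎

### C. Proof of Lemma 3

Let $(a_s,i_s)$, $s\in[t]$, be such a family. Put $\mathbf y=\sum_s\mathbf v_s$ with $\mathbf v_s\in V_{a_s,i_s}$. Each of the conditions $\mathbf v_s=\mathbf0$ and $\mathbf P_{a_s}\mathbf y\in V_{a_s,i_s}$ defines a proper subspace of the tuples $(\mathbf v_1,\dots,\mathbf v_t)$. Choose a tuple outside all these subspaces.

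Using Lemma 1, apply Lemma 2 to the blocks $a_1,\dots,a_t$ in turn. Its hypothesis and its conclusion are open conditions on $\mathbf y$. Each perturbation can thus preserve the earlier conclusions and the later hypotheses, and keep the cell $(a_s,i_s)$ nonzero.

We obtain a signal in $\Sigma$ for which each active block, if visited first, produces a wrong selection. So does each inactive block. No PSI set and weights give an exact run, a contradiction. ∎

### D. Proof of Lemma 4

*Part 1.* Let $I=\{i:V_{a,i}\not\perp V_b\}$ and $J=\{j:V_{b,j}\not\perp V_a\}$. Both sets are nonempty. By Lemma 3, every pair $(i,j)\in I\times J$ satisfies
$$(\alpha)\ \ \mathbf P_aV_{b,j}\subseteq V_{a,i}\qquad\text{or}\qquad(\beta)\ \ \mathbf P_bV_{a,i}\subseteq V_{b,j}.$$
These projected spaces are nonzero, and distinct cells of a block meet only in $\mathbf0$. So $(\alpha)$ holds for at most one $i$ for each $j$, and $(\beta)$ holds for at most one $j$ for each $i$. Hence $|I||J|\le|I|+|J|$, and we only need to exclude $|I|=|J|=2$.

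In that case the pairs of type $(\alpha)$ and of type $(\beta)$ form two complementary perfect matchings. Write $I=\{i,i'\}$. The operator $\mathbf T=\mathbf P_a\mathbf P_b\mathbf P_a$ maps $V_{a,i}$ into $V_{a,i'}$ and $V_{a,i'}$ into $V_{a,i}$. It annihilates $V_a^\perp$ and the other cells of block $a$. Its range thus lies in $V_{a,i}\oplus V_{a,i'}$, and its trace is zero. Since $\mathbf T$ is positive semidefinite, $\mathbf T=\mathbf 0$. This contradicts $V_a\not\perp V_b$.

*Part 2.* Let $Z_{a,i}$ be the space of vectors in $V_{a,i}$ that are orthogonal to all other cells of block $a$. Let $Z_a$ be the orthogonal sum of these spaces, and put $C_a=V_a\cap Z_a^\perp$.

We claim that $C_a\perp C_b$ for $a\ne b$. This is clear if $V_a\perp V_b$, so by Part 1 we may assume that $I=\{i\}$. If $j\notin J$, then $V_{b,j}\perp C_a$. If $(i,j)$ satisfies $(\alpha)$, then $\mathbf P_aV_{b,j}\subseteq Z_{a,i}$, because $V_b$ is orthogonal to the other cells of block $a$. So again $V_{b,j}\perp C_a$.

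If these cases cover all $j$, the claim follows. Otherwise a single index $j_0$ remains, and $(i,j_0)$ satisfies $(\beta)$. For $\mathbf v\in C_a$ we then have
$$\mathbf P_b\mathbf v\in\mathbf P_bV_a=\mathbf P_bV_{a,i}\subseteq V_{b,j_0}.$$
Also $\mathbf P_b\mathbf v\perp V_{b,j}$ for every $j\ne j_0$. Hence $\mathbf P_b\mathbf v\in Z_b$ and $\mathbf v\perp C_b$, which proves the claim.

At most $M$ of the spaces $C_a$ are therefore nonzero. If $C_a=\{\mathbf0\}$, a vector of $V_{a,i}$ lies in $Z_a$ and is orthogonal to $Z_{a,l}$ for all $l\ne i$. So it lies in $Z_{a,i}$, and the cells of block $a$ are mutually orthogonal. ∎

### E. Proof of Lemma 5

Suppose that no sequence as in (2) exists.

*Step 1: two stochastic matrices.* We use the symmetric form of Sinkhorn's scaling [18]. On the positive orthant, the function
$$\tfrac12\sum_{a,b}\lambda_a\lambda_b|\mathbf u_a^{\rm H}\mathbf u_b|^2-\sum_a\ln\lambda_a$$
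is at least $\sum_a(\lambda_a^2/2-\ln\lambda_a)$, so it attains a minimum. At the minimum, the matrix with entries $X_{ab}=\lambda_a\lambda_b|\mathbf u_a^{\rm H}\mathbf u_b|^2$ has all row sums equal to one. It is entrywise nonnegative, and it is the Gram matrix of the matrices $\lambda_a\mathbf u_a\mathbf u_a^{\rm H}$. Hence $\mathbf0\preceq\mathbf X\preceq\mathbf I$.

Put $\mathbf F=\sum_a\lambda_a\mathbf u_a\mathbf u_a^{\rm H}$. The row sums and the Cauchy–Schwarz inequality give $\lambda_a=1/(\mathbf u_a^{\rm H}\mathbf F\mathbf u_a)\le\mathbf u_a^{\rm H}\mathbf F^\dagger\mathbf u_a$. Therefore
$$\operatorname{tr}\mathbf X=\sum_a\lambda_a^2\le\operatorname{tr}(\mathbf F^\dagger\mathbf F)\le M. \tag{8}$$
Define $\mathbf Y$ from the vectors $\mathbf v_a$ in the same way.

For $W\subseteq[m]$, let $\mathbf X_W$ and $\mathbf Y_W$ be the principal submatrices. For $z\in W$, put
$$f_j(z)=\big(\mathbf X_W(\mathbf Y_W\mathbf X_W)^j\big)_{zz},\qquad g_j(z)=\big(\mathbf Y_W(\mathbf X_W\mathbf Y_W)^j\big)_{zz},\qquad T_j=\operatorname{tr}\big((\mathbf X_W\mathbf Y_W)^j\big).$$
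These nonnegative quantities can only decrease when $W$ shrinks. With $\mathbf B=\mathbf X_W^{1/2}\mathbf Y_W\mathbf X_W^{1/2}\succeq\mathbf0$, we have for $j\ge1$
$$\sum_{z\in W}f_j(z)=\operatorname{tr}(\mathbf X_W\mathbf B^j)\le\operatorname{tr}\mathbf B^j=T_j, \tag{9}$$
and the same bound holds for $g_j$.

Set
$$\delta=\frac1{14h},\qquad p=\frac M{\delta m},\qquad q=\frac{M^{-1/h}}5.$$
The hypothesis on $m$ and the definition of $\tau$ give
$$h^2p\le\delta q/2,\qquad 2h\tau^2=\delta q^h/2. \tag{10}$$
Let $W_0$ be the set of $z$ with $X_{zz}\le p$ and $Y_{zz}\le p$. By (8), $|W_0|\ge(1-2\delta)m$.

*Step 2: splitting closed walks.* We show that, for $W\subseteq W_0$ and $j\in[h]$,
$$T_j\le j\sum_{s=0}^{j-1}\sum_{z\in W}f_s(z)\,g_{j-1-s}(z)+2jmp\tau^2. \tag{11}$$
The trace $T_j$ is the total weight of the closed walks $z_0,z_1,\dots,z_{2j}=z_0$ in $W$, where a walk has weight $X_{z_0z_1}Y_{z_1z_2}\cdots Y_{z_{2j-1}z_{2j}}$.

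Call a step *light* if the corresponding inner product has modulus below $\tau$. A light step has weight at most $p\tau^2$. The product of the matrices for the other $2j-1$ steps is substochastic, so its entries sum to at most $m$. Walks with a light step therefore contribute at most $2jmp\tau^2$.

In any other walk, choose positions $\alpha<\beta$ with $z_\alpha=z_\beta$ and $\beta-\alpha$ minimal. If $\beta-\alpha$ were even, the distinct indices $z_\alpha,\dots,z_{\beta-1}$ would satisfy (2) after a cyclic shift. So the walk visits some $z$ at both an even and an odd position.

Read the walk cyclically from the even position. It splits into two closed walks at $z$. The first has odd length $2s+1$ and starts with an $\mathbf X$-step. The second has length $2(j-1-s)+1$ and starts with a $\mathbf Y$-step. There are $j$ even positions, and (11) follows.

*Step 3: pruning.* We construct $W_0\supseteq\dots\supseteq W_{h-1}$, removing at most $2\delta m$ indices each time, so that
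$$f_s(z)\le pq^s\quad\text{and}\quad g_s(z)\le pq^s\qquad\text{for } W=W_j,\ z\in W_j,\ s\le j.$$
This holds for $j=0$. If it holds for $j-1$, where $j\in[h]$, then (10) and (11) give, for $W=W_{j-1}$,
$$T_j\le m\big(h^2p^2q^{j-1}+2hp\tau^2\big)\le\delta mpq^j=Mq^j. \tag{12}$$
By (9), at most $2\delta m$ indices have $f_j(z)>pq^j$ or $g_j(z)>pq^j$. For $j<h$, deleting them gives $W_j$.

For $W=W_{h-1}$ we now have $|W|\ge(1-2h\delta)m=6m/7$, and (12) gives $T_h\le5^{-h}$.

*Step 4: a lower bound on $T_h$.* Let $\mathbf e$ be the normalized all-ones vector on $W$. Since $\mathbf X$ is doubly stochastic,
$$\mathbf e^{\rm T}(\mathbf I-\mathbf X_W)\mathbf e\le\frac{m-|W|}{|W|}\le\frac16.$$
Put $\boldsymbol\xi=(\mathbf I-\mathbf X_W^{1/2})\mathbf e$. From
$$(\mathbf I-\mathbf X_W^{1/2})^2\preceq\mathbf I-\mathbf X_W^{1/2}\preceq\mathbf I-\mathbf X_W$$
we obtain $\|\boldsymbol\xi\|^2\le\mathbf e^{\rm T}\boldsymbol\xi\le1/6$. The same holds for $\boldsymbol\zeta=(\mathbf I-\mathbf Y_W^{1/2})\mathbf e$. Hence
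$$\|\mathbf X_W^{1/2}\mathbf Y_W^{1/2}\|\ge(\mathbf e-\boldsymbol\xi)^{\rm T}(\mathbf e-\boldsymbol\zeta)\ge1-\tfrac16-\tfrac16-\tfrac16=\tfrac12 .$$
It follows that $T_h\ge\|\mathbf B\|^h\ge4^{-h}$, which contradicts $T_h\le5^{-h}$. ∎
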